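\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{desc}[thm]{Description}
\newtheorem{exmp}[thm]{Example}

\DeclareMathOperator{\cnt}{content}
\DeclareMathOperator{\gap}{gap}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Vac}{\mathrm{Vac}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\All}{\mathrm{All}}

\title{The Four Learning Hierarchies of\\ Positive Equivalence Relations}
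\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Belanger, Gao, Jain, Li and Stephan compared criteria of learning from text on
the one-one numbered recursively enumerable families of sets closed under a
positive equivalence relation. They proved that some separations hold for
every relation with infinitely many classes, and they constructed one relation
for which vacillatory and explanatory learning coincide and no family is
confidently learnable. This paper determines all the ways in which the
hierarchy can collapse, including the levels given by bounds on the number of
final hypotheses. For every such relation, (a) either vacillatory and
explanatory learning coincide, or $b+1$ final hypotheses are more powerful
than $b$ for every $b\geq 1$; (b) in the first case no family is confidently
learnable. The relations falling under the first case are characterised.
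Furthermore, (c) the hierarchy from finite to behaviourally correct learning
takes exactly four shapes.
\end{abstract}

\section{Introduction}

In Gold's model of inductive inference \cite{Go67}, a machine reads a listing
of an unknown language and keeps proposing grammars for it. An
\emph{explanatory} learner has to settle on one correct grammar. A
\emph{vacillatory} learner may alternate forever among finitely many correct
grammars, and a \emph{behaviourally correct} learner among infinitely many.
Case \cite{Ca99} showed that the amount of vacillation matters: if $\Vac_b$
denotes learning with at most $b$ final grammars, then $\Vac_{b+1}$ is more
powerful than $\Vac_b$ for every $b\geq 1$.

Such separations are usually proved by coding information into the data, and
this presupposes that data can be told apart. In a recursively enumerable
(r.e.) structure, for example a finitely presented group, equality is only an
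r.e.\ equivalence relation $\eta$ on the names of the elements. Ershov
\cite{Er74} calls these relations \emph{positive}. Gavryushkin, Jain,
Khoussainov and Stephan \cite{GJKS14} studied which graphs can be built on a
given positive equivalence relation. Andrews and Sorbi \cite{AS19} constructed
relations with very little room for coding: they have infinitely many classes,
yet every r.e.\ set meeting infinitely many classes meets all of them.

Belanger, Gao, Jain, Li and Stephan \cite{BGJLS} brought learning into this
setting. They considered \emph{$\eta$-families}, the infinite one-one numbered
r.e.\ families of $\eta$-closed sets. For every $\eta$ with infinitely many
classes, they separated confident from explanatory learning and vacillatory
from behaviourally correct learning. They also gave two examples of collapse.
For one relation $\zeta$, confidently learnable families exist while finitely
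learnable ones do not. For another relation $\vartheta$, no family is
confidently learnable and vacillatory learning equals explanatory learning.
These results leave open which relations make vacillation useless, whether the
two collapses for $\vartheta$ are connected, and what becomes of the levels of
Case's hierarchy. More recently, Cipriani, Ritter and San Mauro \cite{CRS26}
studied learning up to an equivalence relation on the hypotheses. There the
relation changes the meaning of correctness, so the questions are of a
different kind.

The present paper answers the three questions above. It classifies the possible
shapes, on $\eta$-families, of the chain
\begin{equation}\label{eq:chain}
\emptyset\subseteq\Fin\subseteq\Conf\subseteq\Ex\subseteq\Vac_2\subseteq
\Vac_3\subseteq\cdots\subseteq\bigcup_{b\geq1}\Vac_b\subseteq\Vac\subseteq
\BC\subseteq\All
\end{equation}
(see Definition~\ref{def:criteria}), where $\All$ consists of all
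$\eta$-families. The main result is a dichotomy (Theorem~\ref{thm:main}). For
every $\eta$, the infinitely many inclusions between $\Ex$ and $\Vac$ are
either all equalities or all strict. The same theorem characterises the
relations for which they are equalities, and it shows that the collapse then
extends to arbitrary classes of $\eta$-closed r.e.\ sets. Next, the existence
of a single confidently learnable $\eta$-family makes all these inclusions
strict (Theorem~\ref{thm:conf}). Thus one of the two collapses found for
$\vartheta$ implies the other, for every relation. The converse fails, even if
$\N$ is the only r.e.\ union of infinitely many classes
(Theorem~\ref{thm:mu}). Together with the results of \cite{BGJLS}, this shows
that (\ref{eq:chain}) has exactly four possible shapes
(Theorem~\ref{thm:four}).

To separate $\Vac_{b+1}$ from $\Vac_b$, one would like to reserve for each
learner a region of its own in which to defeat it. An arbitrary $\eta$ offers
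no evident supply of such regions. Most of the work consists in extracting one
from the bare assumption that $\Ex\neq\Vac$.

\section{Preliminaries}

The recursion-theoretic notation follows Odifreddi \cite{Od89}. We write
$\N=\{0,1,\ldots\}$ and fix an acceptable numbering
$\varphi_0,\varphi_1,\ldots$ of the partial recursive functions, with domains
$W_0,W_1,\ldots$. Furthermore, $D_0,D_1,\ldots$ is the canonical numbering of
the finite sets, $\langle\cdot,\cdot\rangle$ is Cantor's pairing function and
$K$ is the halting problem. Recall that the $K$-recursive functions are the
limits of recursive approximations, that the $K$-r.e.\ sets are the $\Sigma_2$
sets, and that $\{e: W_e\text{ is infinite}\}$ is not $K$-recursive. The symbol
$\subset$ denotes strict inclusion. For a finite or infinite sequence $\sigma$,
its prefix of length $n$ is $\sigma[n]$.

Throughout, $\eta$ is a positive (that is, r.e.) equivalence relation on $\N$,
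and all such relations are assumed to have \emph{infinitely many classes}. For
$D\subseteq\N$, let $[D]$ be the union of the $\eta$-classes meeting $D$. A set
$X$ is \emph{closed} if $X=[X]$. A closed set is \emph{$\eta$-finite} or
\emph{$\eta$-infinite} according to the number of $\eta$-classes in it, and it
is \emph{$\eta$-cofinite} if its complement is $\eta$-finite.

Put $V_e=[W_e]$, and let $V_{e,s}$ be the finite part of $V_e$ enumerated in
$s$ steps, with $V_{e,0}=\emptyset$. An \emph{index} of a closed r.e.\ set $X$
is an $e$ with $V_e=X$. A sequence of closed r.e.\ sets is
\emph{$K$-recursive} if some $K$-recursive function gives indices for its
terms.

As in \cite{BGJLS}, $a_0<a_1<\ldots$ are the least elements of the
$\eta$-classes and $A_n=[\{a_0,\ldots,a_{n-1}\}]$. The function $n\mapsto a_n$
is $K$-recursive, and $\{0,\ldots,n-1\}\subseteq A_n$. The sets $A_n$ are
uniformly r.e., since $x\in A_n$ iff $x\,\eta\,y$ for some $y$ such that
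$\{0,\ldots,y\}$ meets at most $n$ classes. The \emph{pattern} of a closed set
$X$ is the infinite binary sequence whose bit at position $n$ is $1$ iff
$a_n\in X$. For closed $X\neq\N$, let $\gap(X)$ be the least $n$ with
$a_n\notin X$.

\section{Learnability}

A \emph{text} for $L\subseteq\N$ is an infinite sequence $T$ over
$\N\cup\{\#\}$ whose set $\cnt(T)$ of numerical entries is $L$; the notation
$\cnt$ is also used for finite sequences. A \emph{learner} is a recursive
function from $(\N\cup\{\#\})^*$ to $\N\cup\{?\}$. The output $e$ stands for
the hypothesis $V_e$. As all target languages are closed, using $W_e$ instead
would give the same notions.

\begin{defn}[see \cite{Ca99,Go67,JORS99}]\label{def:criteria}
Let $\cL$ be a class of closed r.e.\ sets and $M$ a learner.
\begin{enumerate}[(1)]
\item $M$ \emph{behaviourally correctly} ($\BC$) learns $\cL$ if, on each text
for each $L\in\cL$, almost all outputs of $M$ are indices of $L$.
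\item $M$ \emph{vacillatorily} ($\Vac$ or $\Vac_*$) learns $\cL$ if in addition
it has only finitely many different outputs on each such text.
\item For $b\geq1$, $M$ $\Vac_b$-learns $\cL$ if it $\Vac$-learns $\cL$ and at
most $b$ outputs occur infinitely often on each such text.
\emph{Explanatory} ($\Ex$) learning is $\Vac_1$-learning.
\item $M$ \emph{confidently} ($\Conf$) learns $\cL$ if it $\Ex$-learns $\cL$
and its outputs converge on every text for every subset of $\N$.
\item $M$ \emph{finitely} ($\Fin$) learns $\cL$ if, on each text for each
$L\in\cL$, its first output other than $?$ exists, is an index of $L$ and is
never changed.
\end{enumerate}
\end{defn}

An \emph{$\eta$-family} is a class $\{L_0,L_1,\ldots\}$ where the $L_i$ are
closed, pairwise distinct and uniformly r.e. In inclusions such as
(\ref{eq:chain}), the name of a criterion denotes the collection of those
$\eta$-families which are learnable under it. The earlier results are as
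follows, numbered as in the arXiv version of \cite{BGJLS}. They will be used
only in Section~\ref{sec:special}.

\begin{thm}[Belanger, Gao, Jain, Li and Stephan
{\cite[Theorems 8, 13, 14, 20, 26]{BGJLS}}]\label{thm:known}\leavevmode
\begin{enumerate}[(a)]
\item For every $\eta$, $\Conf\subset\Ex$ and $\Vac\subset\BC\subset\All$.
If $\Fin\neq\emptyset$, then $\Fin\subset\Conf$.
\item There is a positive equivalence relation $\zeta$ with $\Fin=\emptyset$
and $\Conf\neq\emptyset$.
\item There is a positive equivalence relation $\vartheta$ with
$\Conf=\emptyset$ and $\Ex=\Vac$, for which $\N$ is the only
$\vartheta$-infinite r.e.\ set.
\end{enumerate}
\end{thm}

One-one numberings will be obtained from the following criterion.

\begin{thm}[Kummer \cite{Ku90}]\label{thm:kummer}
Let $\cL$ and $\mathcal H$ be disjoint uniformly r.e.\ families. Suppose that
$\mathcal H$ has a one-one uniformly r.e.\ numbering and that every finite
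subset of a member of $\cL$ lies in infinitely many members of $\mathcal H$.
Then $\cL\cup\mathcal H$ has a one-one uniformly r.e.\ numbering.
\end{thm}

Fix a uniformly recursive list $M_0,M_1,\ldots$ of learners such that, for
every $b$, each $\Vac_b$-learnable class is $\Vac_b$-learnt by some $M_i$. The
usual delaying gives such a list: $M_i(\sigma)$ is the value of $\varphi_i$ on
the longest prefix of $\sigma$ on all of whose prefixes $\varphi_i$ halts
within $|\sigma|$ steps, and it is $?$ if there is no such prefix.

The next proposition is the well-known vacillatory form of the locking sequence
lemma of Blum and Blum \cite{BB75}; see Case \cite{Ca99}. The condition
$|E|\leq *$ means that $E$ is finite.

\begin{prop}\label{prop:lock}
Let $b\in\{1,2,\ldots,*\}$ and suppose that $M$ $\Vac_b$-learns $L$. Then there
are a sequence $\sigma$ with $\cnt(\sigma)\subseteq L$ and a set
$E\subseteq\N$ with $|E|\leq b$ such that $M(\sigma\tau)\in E$ whenever
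$\cnt(\tau)\subseteq L$.
\end{prop}

\begin{proof}
Consider only sequences over $L\cup\{\#\}$, and let $E(\sigma)$ be the set of
outputs of $M$ on extensions of $\sigma$. If all $E(\sigma)$ were infinite, one
could build a text for $L$ with infinitely many different outputs. So choose
$\sigma$ with $E(\sigma)$ finite and of least size. Then
$E(\sigma\tau)=E(\sigma)$ for all $\tau$. Hence there is a text for $L$ on
which every element of $E(\sigma)$ is output infinitely often, and
$E=E(\sigma)$ is as required.
\end{proof}

\section{Results for all Positive Equivalence Relations: Cells and Schemes}

This section replaces learners by combinatorial objects which can be handled
with the oracle $K$, and it gives a sufficient condition for the strictness of
the vacillatory hierarchy. The cells defined next are effective locally closed
sets. The connection between such sets and learning is known from topological
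treatments of inference \cite{BGS15,dBY10}.

\begin{desc}\label{desc:cells}
Let $\cO_i$ be the class of closed sets $X$ such that $D_u\subseteq X$ for some
$u\in W_i$. A \emph{cell} is a class $\cC=\cO_i-\cO_j$, given by the pair
$(i,j)$. Cells have the following properties.
\begin{enumerate}[(C1)]
\item Whether $V_e\in\cC$ can be decided with oracle $K$. For closed $X$,
whether $X\in\cC$ can be decided in the limit from a text for $X$. Both
procedures are uniform in $\cC$.
\item If $X\in\cC$, then there is a finite $D\subseteq X$ such that $\cC$
contains every closed $Y$ with $D\subseteq Y\subseteq X$. Any $D_u\subseteq X$
with $u\in W_i$ will do, so $D$ can be found from an index of $X$.
\item The classes $\cO_i$ are effectively closed under finite unions and
intersections. Hence the intersection of two cells is a cell. The complement of
$\cO_i-\cO_j$ is the disjoint union of two cells, namely the complement of
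$\cO_i$ and $\cO_i\cap\cO_j$. So every Boolean combination of cells is
effectively a finite disjoint union of cells.
\item For a binary string $\rho$, the class $\cI_\rho$ of closed sets whose
pattern extends $\rho$ is a cell, which can be found from $\rho$ with oracle
$K$.
\end{enumerate}
For a learner $M$, a sequence $\sigma$ and a finite $E\subseteq\N$, let
$\cC(M,\sigma,E)$ be the class of closed $X\supseteq\cnt(\sigma)$ such that
$M(\sigma\tau)\in E$ whenever $\cnt(\tau)\subseteq X$. This is a cell. If $M$
$\BC$-learns a set $X$ in it, then $E$ contains an index of $X$, because
$\sigma$ extends to a text for $X$.
\end{desc}

\begin{defn}
A \emph{scheme} is a $K$-r.e.\ set of pairs $(\cC,E)$ such that $\cC$ is a
cell, $E$ is a nonempty finite set given by its canonical index, $V_e\in\cC$
for all $e\in E$, and distinct pairs have disjoint cells. The pair $(\cC,E)$
\emph{lists} the sets $V_e$ with $e\in E$, and the \emph{class of the scheme}
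consists of all listed sets. The scheme has \emph{width $b$} if $|E|\leq b$ for
all its pairs.
\end{defn}

The following normal form rests on the search for a least locking sequence, as
in the work on prudence by Fulk \cite{Fu90} and by Jain and Sharma \cite{JS95}.

\begin{prop}\label{prop:normal}
Let $b\in\{1,2,\ldots,*\}$. A class of closed r.e.\ sets is $\Vac_b$-learnable
iff it is contained in the class of a scheme of width $b$.
\end{prop}

\begin{proof}
Suppose that $M$ $\Vac_b$-learns $\cL$. Enumerate all pairs $(\sigma_n,E_n)$
with $|E_n|\leq b$ and put $\cC_n=\cC(M,\sigma_n,E_n)$. By (C3), split
$\cC_n-\bigcup_{m<n}\cC_m$ into finitely many disjoint cells. For each of these
cells $\cC$, put $(\cC,\{e\in E_n:V_e\in\cC\})$ into the scheme, unless the
second component is empty. By Proposition~\ref{prop:lock}, every $L\in\cL$ lies
in some $\cC_n$. Take the least such $n$. Since $E_n$ contains an index of $L$,
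the scheme lists $L$.

Conversely, let $T$ be a text for a set $L$ listed by a scheme of width $b$.
For a pair $p=(\cC,E)$ and a number $k$, consider the statement that $p$ enters
the scheme within $k$ steps of its $K$-recursive enumeration and that
$\cnt(T)\in\cC$. This can be decided in the limit from $T$. By always choosing
the least $\langle p,k\rangle$ for which the statement currently appears true,
a learner converges to the unique pair $(\cC,E)$ of the scheme with $L\in\cC$.
At time $s$, it outputs an $e$ from its current set $E$ which maximises
\[
\max\{m\leq s:\cnt(T[m])\subseteq V_{e,s}\text{ and }
V_{e,m}\subseteq\cnt(T[s])\}.
\]
This quantity tends to infinity if $V_e=L$ and is bounded otherwise. So almost
all outputs are indices of $L$ from the final set $E$.
\end{proof}

The class of a scheme need not be an $\eta$-family, but it can be exchanged for
two $\eta$-families. The device of turning wrong enumerations into sets $A_n$
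and then applying Kummer's theorem comes from \cite[Proposition 9]{BGJLS}.
Splitting by the parity of the gap keeps these extra sets from affecting
learnability.

\begin{prop}\label{prop:oneone}
Let $\cS$ be the class of a scheme. For $j\in\{0,1\}$, put
\[
\cS^j=\{X\in\cS-\{\N\}:\gap(X)\equiv j \bmod 2\}\cup
\{A_n:n\not\equiv j\bmod 2\}.
\]
Then $\cS^0$ and $\cS^1$ are $\eta$-families. For each
$b\in\{1,2,\ldots,*\}$, the class $\cS$ is $\Vac_b$-learnable iff both $\cS^0$
and $\cS^1$ are.
\end{prop}

\begin{proof}
The set of indices $e$ which occur in the scheme and for which $\gap(V_e)$
exists and has parity $j$ is $K$-r.e. Write it as
$\{e:\exists u\,\forall v\,R(e,u,v)\}$ with $R$ recursive. Let $H_{e,u}$ copy
$V_e$ until a $v$ with $\neg R(e,u,v)$ is found. If this happens, extend
$H_{e,u}$ to a set $A_n$, where $n\equiv j+1\bmod 4$ and $n$ exceeds all
numbers enumerated so far. The sets $H_{e,u}$ and the sets $A_n$ with
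$n\equiv j+1\bmod4$ form a uniformly r.e.\ family. Comparing gaps shows that it
is disjoint from $\{A_n:n\equiv j+3\bmod4\}$. The union of the two families is
$\cS^j$, and Theorem~\ref{thm:kummer} applies to them.

The gap of a closed set other than $\N$ can be found in the limit from a text.
So, given a learner for $\cS$, one learns $\cS^j$ by copying that learner while
the current guess $n$ for the gap has parity $j$, and by conjecturing a fixed
index of $A_n$ otherwise. In the same way, learners for $\cS^0$ and $\cS^1$
combine into a learner for $\cS-\{\N\}$. Neither construction increases the
number of final hypotheses.

Finally, suppose that $\N\in\cS$. By (C2), the cell of $\N$ contains all closed
supersets of some finite $D$. This cell contains only finitely many members of
$\cS$, so $D$ can be enlarged until $\N$ is the only member of $\cS$ containing
it. The learner for $\cS-\{\N\}$ is then modified to output a fixed index of
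$\N$ once all of $D$ has appeared.
\end{proof}

The next definition describes the supply of regions mentioned in the
introduction. Each colour will be used against one learner.

\begin{defn}
A \emph{coloured scheme} is a scheme of width $1$, enumerated without
repetition as a $K$-recursive sequence $(\cC_t,\{e_t\})_{t\in\N}$, together
with a $K$-recursive function assigning a \emph{colour} in $\N$ to each $t$.
We write $U_t=V_{e_t}$ and also denote the pairs by $(\cC_t,U_t)$.

A coloured scheme is \emph{rich} if, for every colour $c$, every $b\geq1$ and
every $K$-recursive function $g$, there is a $t$ of colour $c$ such that $U_t$
contains at least $b$ classes outside $A_{g(t)}$. It is \emph{full} if, for
every $c\in\N$, there is a $t$ of colour $c$ such that $U_t$ is
$\eta$-infinite. Every full scheme is rich.
\end{defn}

\begin{thm}\label{thm:rich}
If $\eta$ has a rich scheme, then $\Vac_b\subset\Vac_{b+1}$ for all $b\geq1$,
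and $\bigcup_{b\geq1}\Vac_b\subset\Vac$.
\end{thm}

\begin{proof}
We first describe how to use a pair $(\cC_t,U_t)$ against a learner $M_i$ with
a bound $b\geq1$. From $e_t$ and $\cC_t$, compute a recursive text $T$ for
$U_t$ and a finite set $D\subseteq U_t$ as in (C2). Call $m$ \emph{good} if
there is a pair $(\sigma,E)$ with code at most $m$ such that
\[
|E|\leq b,\qquad D\cup\cnt(\sigma)\subseteq\cnt(T[m])
\qquad\text{and}\qquad U_t\in\cC(M_i,\sigma,E).
\]
Given the second condition, the third is $\Pi_1$, so goodness is $\Pi_1$. Let
$m^*$ be the least good number, or $\infty$ if there is none. Then the
condition $m\leq m^*$ is $\Sigma_1$.

For $k<b$, let $B_k$ be the union of the sets $[\cnt(T[j])]$ over all $j$ such
that
\[
\exists m\leq m^*\ \exists F\ \bigl(|F|\leq k\text{ and }
\cnt(T[j])\subseteq[\cnt(T[m])\cup F]\bigr).
\]
The set $B_k$ is closed and r.e., and an index for it can be computed from
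$e_t,\cC_t,i,b,k$. If $m^*=\infty$, then $B_k=U_t$. Otherwise
$B_0=[\cnt(T[m^*])]$, and $B_k$ consists of $B_0$ and the first $k$ further
classes met by $T$, or all further classes if there are fewer than $k$. In both
cases $D\subseteq B_k\subseteq U_t$, so $B_k\in\cC_t$. To \emph{use $t$ against
$(i,b)$} means to add these indices of $B_0,\ldots,B_{b-1}$ to the pair
$(\cC_t,\{e_t\})$.

Suppose that all $t$ of some colour $c$ are used against $(i,b)$. We show that
$M_i$ does not $\Vac_b$-learn the class of the resulting scheme. Assume that it
does. By Proposition~\ref{prop:lock}, $m^*$ is finite for every $t$ of colour
$c$, and it can be found with oracle $K$. So there is a $K$-recursive function
$g$ with $B_0\subseteq A_{g(t)}$ for all these $t$. By richness, for one of
them $U_t$ contains at least $b$ classes outside $B_0$. For this $t$,
\[
B_0\subset B_1\subset\cdots\subset B_{b-1}\subset U_t.
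\]
Let $(\sigma,E)$ witness that $m^*$ is good. Each of these $b+1$ sets contains
$\cnt(\sigma)$ and is contained in $U_t$, so each lies in $\cC(M_i,\sigma,E)$.
As $M_i$ learns them, each has an index in $E$. This contradicts $|E|\leq b$.

Now fix $b$ and, for all $i$, use every $t$ of colour $i$ against $(i,b)$. The
resulting scheme has width $b+1$, so its class $\cS$ is $\Vac_{b+1}$-learnable
by Proposition~\ref{prop:normal}. It is not $\Vac_b$-learnable. By
Proposition~\ref{prop:oneone}, one of the $\eta$-families $\cS^0,\cS^1$ lies in
$\Vac_{b+1}-\Vac_b$.

For the last separation, use every $t$ of colour $\langle i,b-1\rangle$ against
$(i,b)$, for all $i$ and all $b\geq1$. The resulting class $\cS$ is
$\Vac$-learnable and is not $\Vac_b$-learnable for any finite $b$. Hence
$\cS^0$ and $\cS^1$ lie in $\Vac$, and they cannot both lie in
$\bigcup_{b\geq1}\Vac_b$.
\end{proof}

\section{The Dichotomy for Vacillatory Learning}

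The aim of this section is to show that a rich scheme exists whenever
$\Ex\neq\Vac$. The argument divides according to the complexity of the
following inclusion problem, which is always $\Pi_2$.

\begin{defn}
The relation $\eta$ is \emph{tame} if $\{(e,m):V_e\subseteq A_m\}$ is
$K$-recursive.
\end{defn}

Both cases use the $K$-recursive sequence
\[
Y_n=A_n\cup\bigcup\{V_e:e\leq n\text{ and }a_n\notin V_e\}.
\]
Note that $Y_n\in\cI_{1^n0}$ and that the cells $\cI_{1^n0}$ are pairwise
disjoint.

\begin{prop}\label{prop:wild}
If $\eta$ is not tame, then it has a rich scheme.
\end{prop}

\begin{proof}
Give the pair $(\cI_{1^n0},Y_n)$ the colour $c$ when $n=\langle c,k\rangle$.
Suppose that this coloured scheme is not rich. Then there are an infinite
recursive set $R$ and a $K$-recursive function $g$ such that the number $d(n)$
of classes of $Y_n$ outside $A_{g(n)}$ is bounded on $R$. Let $d$ be the
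largest value taken infinitely often on $R$. After removing finitely many
elements from $R$, we have $d(n)\leq d$ for all $n\in R$.

With oracle $K$, one can enumerate the infinitely many $n\in R$ with $d(n)=d$
by searching for $d$ numbers $k\geq g(n)$ with $a_k\in Y_n$. Once these are
found, $Y_n$ has no other class outside $A_{g(n)}$, so one also knows an $h$
with $Y_n\subseteq A_h$.

To decide whether $V_e\subseteq A_m$, find such $n$ and $h$ with
$n\geq\max\{e,m\}$. If $a_n\in V_e$, the answer is no. Otherwise
$V_e\subseteq Y_n\subseteq A_h$, and the answer is yes iff $a_k\notin V_e$ for
all $k$ with $m\leq k<h$. Thus $\eta$ is tame.
\end{proof}

For tame relations, rich schemes will come from $\eta$-infinite sets. The
difficulty is that $K$ need not be able to recognise these sets. A scheme may
list infinitely many of them while a given colouring assigns them only a sparse
set of colours. The next proposition overcomes this in a special situation by
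passing to pairs of sets.

\begin{prop}\label{prop:pairs}
Each of the following conditions implies that $\eta$ has a full scheme.
\begin{enumerate}[(a)]
\item Some $\eta$-infinite r.e.\ set is not $\eta$-cofinite.
\item The relation $\eta$ is tame, and there is a $K$-recursive sequence
$Z_0,Z_1,\ldots$ of closed r.e.\ sets such that $a_n\notin Z_n$ for all $n$ and
$Z_n$ is $\eta$-infinite for infinitely many $n$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $Z$ be such a set, and let $n_0<n_1<\ldots$ be the numbers $n$ with
$a_n\notin Z$. This sequence is $K$-recursive. Give the pair
$(\cI_{1^{n_c}0},Z\cup A_{n_c})$ the colour $c$.

(b) By (a), we may assume that every $\eta$-infinite r.e.\ set is
$\eta$-cofinite. For $n<m$, take the cell $\cI_{1^n01^{m-n-1}0}$ with the set
\[
U_{n,m}=(Z_n\cap Z_m)\cup[\{a_k:k<m,\ k\neq n\}].
\]
The set lies in the cell, and the cells are pairwise disjoint. The colour of
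this pair is the number of $k<n$ with $Z_k\not\subseteq A_m$. By tameness, it
can be computed with oracle $K$.

Given $c$, let $Z_n$ be the $\eta$-infinite term which has exactly $c$
$\eta$-infinite terms before it. Choose $m>n$ such that $Z_m$ is
$\eta$-infinite and $A_m$ contains every $\eta$-finite $Z_k$ with $k<n$. Then
$U_{n,m}$ has colour $c$. It is $\eta$-infinite because $Z_n$ and $Z_m$ are
$\eta$-cofinite.
\end{proof}

In the general situation we try to assign the colours by a priority
construction. If some colour is injured infinitely often, the sets discarded
along the way form a sequence as in Proposition~\ref{prop:pairs}(b).

\begin{prop}\label{prop:stack}
Suppose that $\eta$ is tame and that some vacillatorily learnable class of
closed r.e.\ sets has infinitely many $\eta$-infinite members. Then $\eta$ has
a full scheme.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:pairs}(b), we may assume the following.
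\begin{quote}
$(*)$ In every $K$-recursive sequence of closed r.e.\ sets $Z_n$ with
$a_n\notin Z_n$, almost all terms are $\eta$-finite.
\end{quote}
In particular, there is an $n_0$ such that $Y_n$ is $\eta$-finite for all
$n\geq n_0$. By the definition of $Y_n$, every $\eta$-infinite $V_e$ contains
$a_n$ for all $n\geq\max\{e,n_0\}$.

\medskip\noindent
\emph{Reduction to width one.} By Proposition~\ref{prop:normal}, some scheme
lists infinitely many $\eta$-infinite sets. For each of its pairs $(\cC,E)$,
let $\ell=\max(E\cup\{n_0\})$. For each binary string $\rho$ of length $\ell$
which contains a $0$, form
\[
U=\bigcup\{V_e:e\in E\text{ and }V_e\in\cI_\rho\}.
\]
If $U\in\cC\cap\cI_\rho$, put $(\cC\cap\cI_\rho,U)$ into a new scheme, and call
the position of the last $0$ in $\rho$ the \emph{label} of this pair.

Suppose that $e\in E$ and that $V_e\neq\N$ is $\eta$-infinite. Then the pattern
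of $V_e$ is $\rho1^\infty$ for one of these strings $\rho$. Every set in
$\cI_\rho$ is a subset of $V_e$, so $U=V_e$ for this $\rho$, and the new scheme
lists $V_e$. Only finitely many patterns have their last $0$ below a given
bound. We therefore obtain a $K$-recursive enumeration $(\cC_t,U_t)_{t\in\N}$
of a scheme of width $1$, with $K$-recursive labels $f(t)$, such that
\begin{equation}\label{eq:labels}
a_{f(t)}\notin U_t\text{ for all }t,\qquad
\{f(t):U_t\text{ is $\eta$-infinite}\}\text{ is unbounded.}
\end{equation}

\noindent
\emph{Construction of the colouring.} With oracle $K$, maintain a stack
$t_0,\ldots,t_{n-1}$ of numbers and thresholds $h_0,\ldots,h_n$. Initially
$n=0$ and $h_0=0$. Stage $s$ consists of three steps.
\begin{enumerate}[1.]
\item If $U_{t_c}\subseteq A_s$ for some $c<n$, take the least such $c$, delete
$t_c,\ldots,t_{n-1}$ and $h_{c+1},\ldots,h_n$, and set $n=c$.
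\item Take the least $t$ which has never been pushed and satisfies
$f(t)\geq h_n$. Push it at position $n$, that is, set $t_n=t$, and give it the
colour $n$.
\item Let $h_{n+1}$ be one more than the largest label of a number pushed so
far, and increase $n$ by one.
\end{enumerate}
Step 1 is $K$-recursive by tameness, and the search in step 2 succeeds by
(\ref{eq:labels}). At all times $h_0\leq h_1\leq\ldots\leq h_n$. A number keeps
its colour when it is deleted from the stack. So the pairs $(\cC_t,U_t)$ for
the numbers $t$ which are pushed, in the order of pushing, form a coloured
scheme.

\begin{clm}
At each position there are only finitely many pushes.
\end{clm}

\noindent
Suppose that $c$ is the least position with infinitely many pushes. Fix a stage
$s_0$ after which there is no push at a smaller position. From then on $h_c$ is
constant. Let $s_1<s_2<\ldots$ be the later stages with a push at position $c$.
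Let $H_k$ be the value given to $h_{c+1}$ at stage $s_k$, and let $J_k$ be the
finite set of numbers pushed strictly between the stages $s_k$ and $s_{k+1}$.
Given the constants $c$ and $s_0$, all these objects can be computed from $k$
with oracle $K$.

Every $t$ with $f(t)\geq h_c$ is eventually pushed, because each stage $s_k$
takes the least such number not pushed before. Hence the nondecreasing sequence
$H_1,H_2,\ldots$ is unbounded. The number $t$ pushed at stage $s_k$ is deleted
at stage $s_{k+1}$ because $U_t\subseteq A_{s_{k+1}}$, so its set $U_t$ is
$\eta$-finite. Consequently, all but finitely many $t$ for which $f(t)\geq h_c$
and $U_t$ is $\eta$-infinite belong to $\bigcup_kJ_k$. Define
\[
Z_q=\bigcup\{U_t:f(t)=q\text{ and }t\in J_k\text{ for some }k\}.
\]
The numbers in $J_k$ are pushed at positions above $c$, so their labels are at
least $H_k$. Thus only the finitely many $k$ with $H_k\leq q$ contribute to
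$Z_q$, and the sequence $Z_0,Z_1,\ldots$ is $K$-recursive. By
(\ref{eq:labels}), $a_q\notin Z_q$ for all $q$, and $Z_q$ is $\eta$-infinite
for infinitely many $q$. This contradicts $(*)$ and proves the claim.

\medskip
There is a push at every stage, so by the claim the height of the stack tends
to infinity. Hence each position $c$ is eventually occupied by a number $t$
which is never deleted. This $t$ has colour $c$, and $U_t$ is $\eta$-infinite
by step 1. So the coloured scheme is full.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every positive equivalence relation $\eta$, the following conditions are
equivalent.
\begin{enumerate}[(1)]
\item Every vacillatorily learnable $\eta$-family is explanatorily learnable.
\item For some $b\geq1$, every $\Vac_{b+1}$-learnable $\eta$-family is
$\Vac_b$-learnable.
\item Every vacillatorily learnable $\eta$-family is $\Vac_b$-learnable for
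some finite $b$.
\item Every vacillatorily learnable class of closed r.e.\ sets, whether
uniformly r.e.\ or not, is explanatorily learnable.
\item The relation $\eta$ is tame, and every explanatorily learnable
$\eta$-family has only finitely many $\eta$-infinite members.
\item The relation $\eta$ has no rich scheme.
\end{enumerate}
In particular, either $\Ex=\Vac$, or
\[
\Ex\subset\Vac_2\subset\Vac_3\subset\cdots\subset
\bigcup_{b\geq1}\Vac_b\subset\Vac.
\]
\end{thm}

\begin{proof}
Clearly (4) implies (1), and (1) implies both (2) and (3). By
Theorem~\ref{thm:rich}, each of (2) and (3) implies (6). By
Propositions~\ref{prop:wild} and~\ref{prop:stack}, (6) implies (5). It remains
to derive (4) from (5).

Assume (5). Then there is no full scheme. Indeed, the class $\cS$ of a full
scheme is explanatorily learnable and has infinitely many $\eta$-infinite
members. By Proposition~\ref{prop:oneone}, the same would hold for one of the
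$\eta$-families $\cS^0,\cS^1$. So Proposition~\ref{prop:stack} shows that every
vacillatorily learnable class of closed r.e.\ sets has only finitely many
$\eta$-infinite members.

Let $\cL$ be such a class, and take a scheme whose class contains $\cL$. The
class of this scheme is itself vacillatorily learnable, and distinct pairs list
distinct sets. So only finitely many pairs list an $\eta$-infinite set.

We claim that, with oracle $K$, one can find for each pair $(\cC,E)$ a number
$\ell$ such that any two distinct sets listed by it have patterns differing
below $\ell$. For the finitely many exceptional pairs, $\ell$ is read from a
finite table. For the others, use tameness to search for an $\ell$ with
$V_e\subseteq A_\ell$ for all $e\in E$.

Now replace $(\cC,E)$ as follows. For each string $\rho$ of length $\ell$ such
that $V_e\in\cI_\rho$ for some $e\in E$, take the pair
$(\cC\cap\cI_\rho,\{e\})$ with the least such $e$. This gives a scheme of width
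$1$ with the same class. By Proposition~\ref{prop:normal}, $\cL$ is
explanatorily learnable.
\end{proof}

For many relations, the characterisation can be stated without any reference to
learners.

\begin{cor}\label{cor:few}
If $\Ex=\Vac$, then $\eta$ is tame and every $\eta$-infinite r.e.\ set is
$\eta$-cofinite. The converse holds whenever only finitely many $\eta$-classes
are recursive.
\end{cor}

\begin{proof}
The first statement follows from Theorem~\ref{thm:main} and
Proposition~\ref{prop:pairs}(a). For the second, note that every class outside
an $\eta$-cofinite r.e.\ set $Z$ is recursive, since its complement is the
union of $Z$ and finitely many classes. Under the hypotheses there are
therefore only finitely many $\eta$-infinite r.e.\ sets, and condition (5) of
Theorem~\ref{thm:main} holds.
\end{proof}

\section{Confident Learning and Special Positive Equivalence Relations}
\label{sec:special}

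The first result of this section links the bottom of the chain
(\ref{eq:chain}) to its vacillatory part. The proof takes unions of those
members of a family which contain a given finite set, as in
\cite[Proposition 15]{BGJLS}. The additional task is to place infinitely many
such unions in disjoint cells.

\begin{thm}\label{thm:conf}
If some $\eta$-family is confidently learnable, then $\eta$ has a full scheme,
and so all inclusions between $\Ex$ and $\Vac$ in (\ref{eq:chain}) are strict.
In particular, $\Ex=\Vac$ implies $\Conf=\emptyset$.
\end{thm}

\begin{proof}
Let $M$ confidently learn the $\eta$-family with one-one numbering
$L_0,L_1,\ldots$. For a binary string $\rho$, put
\[
P_\rho=[\{a_k:\rho(k)=1\}]\qquad\text{and}\qquad
Q_\rho=\{i:P_\rho\subseteq L_i\}.
\]
The set $Q_\rho$ is r.e., with an index computable from $\rho$ using $K$. Call
$\rho$ \emph{thin} if $Q_\rho$ is finite. Extensions of thin strings are thin.
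With oracle $K$, one can enumerate the thin strings $\rho$ together with upper
bounds on $Q_\rho$.

Call $\rho$ \emph{certified} if $\rho[k]1$ is thin for every $k$ with
$\rho(k)=0$. With oracle $K$, one can enumerate the certified strings $\rho$,
each with a common upper bound $m_\rho$ on the corresponding sets
$Q_{\rho[k]1}$. If $i\in Q_\rho$ and $i>m_\rho$, then $a_k\notin L_i$ whenever
$\rho(k)=0$, so $L_i\in\cI_\rho$. For certified $\rho$, put
\[
G_\rho=\bigcup\{L_i:i\in Q_\rho\text{ and }i>m_\rho\}.
\]
This is a closed r.e.\ set with an index computable using $K$. If $\rho$ is not
thin, then $G_\rho$ has infinitely many distinct closed subsets and is
therefore $\eta$-infinite.

Define an infinite binary sequence $\alpha$ by letting $\alpha(k)=1$ iff
$\alpha[k]1$ is not thin. The empty string is not thin and
$Q_{\rho0}=Q_\rho$. So, by induction on the length, the prefixes of $\alpha$
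are exactly the certified strings which are not thin.

The sequence $\alpha$ has infinitely many zeros. Suppose otherwise, and let $X$
be the closed set with pattern $\alpha$. There is a sequence $\sigma$ over $X$
such that $M(\sigma\tau)=M(\sigma)$ for all $\tau$ with
$\cnt(\tau)\subseteq X$, where $\sigma$ and $\tau$ may contain pauses. For if
not, one could build a text for $X$ on which $M$ diverges. As $M$ learns the
family, at most one $i$ satisfies $\cnt(\sigma)\subseteq L_i\subseteq X$. Now
take a prefix $\rho$ of $\alpha$ which includes all zeros of $\alpha$ and
satisfies $\cnt(\sigma)\subseteq P_\rho$. Infinitely many $L_i$ lie in
$\cI_\rho$, and each of them satisfies $P_\rho\subseteq L_i\subseteq X$. This
is a contradiction.

It follows that, for every certified $\rho$, the string $\rho1^k$ is thin for
all large $k$. Indeed, either $\rho$ is already thin, or $\rho$ is a prefix of
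$\alpha$ and it suffices to go past the next zero of $\alpha$.

With oracle $K$, go through the certified strings $\rho$ ending in $0$, without
repetition, and assign \emph{tags} as follows. If $\rho$ extends or equals an
earlier tag, skip it. Otherwise search for a thin string $\tau=\rho1^k$ which
is longer than all earlier tags, and make it the tag of $\rho$. In this case
put the pair
\[
(\cI_\tau,\;G_\rho\cup P_\tau)
\]
into the scheme, with colour one less than the number of zeros in $\rho$. The
set lies in the cell because $\tau$ and $\rho$ have the same zeros.

The new tag $\tau$ is not a prefix of an earlier tag, by its length. Suppose
that the tag $\tau'$ of an earlier string $\rho'$ is a prefix of $\tau$. As
$\rho$ was not skipped, $\tau'=\rho1^j$ for some $j$. Removing the final ones
gives $\rho'=\rho$, which is impossible. So the tags are pairwise incomparable
and their cells are disjoint.

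All tags are thin, so no prefix of $\alpha$ is skipped. For each $c$, the
prefix of $\alpha$ ending with its $(c+1)$-st zero thus contributes an
$\eta$-infinite set of colour $c$. Hence the scheme is full, and
Theorem~\ref{thm:rich} gives the remaining assertions.
\end{proof}

The next theorem shows that $\Conf=\emptyset$ does not imply $\Ex=\Vac$. It
also shows that the collapse for $\vartheta$ is not a consequence of $\N$ being
the only $\vartheta$-infinite r.e.\ set. The construction combines the
minimality requirements of Andrews and Sorbi \cite{AS19} with markers which
destroy tameness.

\begin{thm}\label{thm:mu}
There is a positive equivalence relation $\mu$ such that $\N$ is the only
$\mu$-infinite r.e.\ set, no $\mu$-family is confidently learnable, and all
inclusions between $\Ex$ and $\Vac$ in (\ref{eq:chain}) are strict.
\end{thm}

\begin{proof}
Start with the equality relation. The construction merges classes and moves
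markers $x_0,x_1,\ldots$. A number is \emph{fresh} if it exceeds the current
stage and all numbers used so far. At stage $s$, place $x_s$ on a fresh number
and then do the following.
\begin{enumerate}[1.]
\item For each $d\leq s$ with $W_{d,s+1}\neq W_{d,s}$, merge the classes of
$x_d$ and $0$, and move $x_d$ to a fresh number.
\item For each $r=\langle e,j\rangle\leq s$ which has not yet acted, check
whether some $y\in W_{e,s}$ is currently equivalent to none of
$0,\ldots,r,x_0,\ldots,x_r$. If so, $r$ \emph{acts} with the least such $y$:
move any marker equivalent to $y$ to a fresh number, and merge the classes of
$y$ and $j$.
\end{enumerate}
We verify that, after each action, the markers are pairwise inequivalent and no
$x_d$ is equivalent to a number $\leq d$. An action in step 1 leaves the
classes of the other markers unchanged. In step 2 we have $j\leq r$. The only
unmoved marker whose class can change is a marker $x_d$ equivalent to $j$, and
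then $d<j\leq r$. Its class gains the class of $y$, which contains no number
$\leq r$ and no longer carries a marker. So both properties are preserved.

In step 2, the marker $x_d$ can be moved only by numbers $r<d$, and each of
these acts at most once. Also, every position which $x_d$ abandons, in either
step, becomes equivalent to a number $\leq d$. Let $F_d$ be the set of all
positions of $x_d$; these sets are uniformly r.e. If $W_d$ is infinite, every
position is abandoned. If $W_d$ is finite, $x_d$ has a final position, which is
not equivalent to any number $\leq d$. Final positions of different markers are
inequivalent, so the resulting relation $\mu$ has infinitely many classes.
Moreover,
\[
W_d\text{ is infinite}\iff[F_d]\subseteq[\{0,\ldots,d\}].
\]
The last set is $A_m$ for the least $m$ with $a_m>d$, and this $m$ can be found
with oracle $K$. Hence $\mu$ is not tame, and Theorem~\ref{thm:main} gives the
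strict inclusions.

Suppose that $W_e$ meets infinitely many classes, and let
$r=\langle e,j\rangle$. For large $s$, the set $W_{e,s}$ contains $2r+3$
pairwise inequivalent numbers. So $r$ eventually acts and $j\in[W_e]$. As $j$
is arbitrary, $\N$ is the only $\mu$-infinite r.e.\ set. In particular $\mu$
has no full scheme, and $\Conf=\emptyset$ by Theorem~\ref{thm:conf}.
\end{proof}

Conversely, the collapse does not require $\N$ to be the only $\eta$-infinite
r.e.\ set.

\begin{exmp}
Let $\{0\}$ be an $\eta$-class, and let $(x+1)\,\eta\,(y+1)$ iff
$x\,\vartheta\,y$. By Theorems~\ref{thm:known}(c) and~\ref{thm:main},
$\vartheta$ is tame, and hence so is $\eta$. The $\eta$-infinite r.e.\ sets are
$\N$ and $\N-\{0\}$. So condition (5) of Theorem~\ref{thm:main} holds, and
$\Ex=\Vac$ for $\eta$.
\end{exmp}

Putting the results together gives the classification.

\begin{thm}\label{thm:four}
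For every positive equivalence relation $\eta$, the chain (\ref{eq:chain}) has
exactly one of the following shapes, and each shape occurs.
\begin{enumerate}[(I)]
\item All inclusions are strict.
\item $\Fin=\emptyset$, and all other inclusions are strict.
\item $\Fin=\Conf=\emptyset$, and all other inclusions are strict.
\item $\Fin=\Conf=\emptyset$ and
$\Conf\subset\Ex=\Vac_2=\Vac_3=\cdots=\Vac\subset\BC\subset\All$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:known}(a), $\Conf\subset\Ex$ and
$\Vac\subset\BC\subset\All$ always hold, and $\Fin=\Conf$ is possible only if
both are empty. If $\Conf\neq\emptyset$, Theorem~\ref{thm:conf} therefore gives
(I) or (II). If $\Conf=\emptyset$, Theorem~\ref{thm:main} gives (III) or (IV).

The equality relation has shape (I), since the family of singletons is finitely
learnable. The relation $\zeta$ has shape (II), by Theorem~\ref{thm:known}(b)
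and Theorem~\ref{thm:conf}. The relation $\mu$ of Theorem~\ref{thm:mu} has
shape (III), and $\vartheta$ has shape (IV).
\end{proof}

\section{Conclusion}

A positive equivalence relation either preserves the whole of Case's
vacillatory hierarchy or collapses all of it. The collapse occurs exactly when
the relation is tame and no explanatorily learnable $\eta$-family has
infinitely many $\eta$-infinite members. The three collapses observed in
\cite{BGJLS} are linearly ordered:
\[
\Ex=\Vac\quad\Longrightarrow\quad\Conf=\emptyset
\quad\Longrightarrow\quad\Fin=\emptyset.
\]
Neither implication reverses, and no other collapse in (\ref{eq:chain}) is
possible.

It was asked in \cite{BGJLS} how much of the picture carries over to uniformly
r.e.\ families without a one-one numbering, and it was noted there that the
equality $\Ex=\Vac$ for $\vartheta$ does. Theorem~\ref{thm:main} settles this
for the part between $\Ex$ and $\Vac$. For every $\eta$, this part has the same
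shape on $\eta$-families, on uniformly r.e.\ families and on arbitrary classes
of closed r.e.\ sets.

We leave open whether $\Ex=\Vac$ can hold for a relation with infinitely many
$\eta$-infinite r.e.\ sets. By Corollary~\ref{cor:few} and its proof, such a
relation would have infinitely many recursive classes, while all its
$\eta$-infinite r.e.\ sets would be $\eta$-cofinite.

\end{document}
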